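# Geometric Convergence Rate of Generalized Nash Equilibrium Learning in Strongly Monotone Games with Unknown Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning of the variational generalized Nash equilibrium of a strongly monotone game in which each player observes only her own cost and the value of the shared constraints. For linear constraints, Tatarenko and Kamgarpour obtained mean squared errors $O(t^{-1/4+\delta})$ with one-point and $O(t^{-1/2+\delta})$ with two-point feedback. Under the same one-point feedback, we give a deterministic procedure whose played actions converge at the rate $\exp(-ct/(\kappa D))$. Here $\kappa$ is the condition number of the pseudo-gradient, $D$ is the dimension, and $c$ is an absolute constant. The exponent holds for every constraint matrix and all compact convex local sets, and its order is optimal for deterministic procedures in high dimension. From a strictly feasible start, the linear constraints are never violated. Geometric convergence extends to smooth convex constraints.

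*Key words:* Multi-agent systems, Game theory, Zeroth-order learning, Cutting-plane methods

## 1 Introduction

In a generalized Nash equilibrium (GNE) problem, agents interact through their costs and through constraints on shared resources. The variational equilibrium (v-GNE) is the solution at which all agents pay the same prices for these resources. We ask how many plays are needed to learn it when the costs and the shared constraints are unknown, and each local action set is known only to its owner.

Payoff-based learning of a GNE was studied for potential games in [1]. For strongly monotone games with linear constraints, [2] proved a mean squared error $O(t^{-4/7})$ with two-point feedback and no local constraints. Our starting point is the work of Tatarenko and Kamgarpour [3], which admits compact local sets. Its main theorem gives $O(t^{-1/4+\delta})$ with one-point and $O(t^{-1/2+\delta})$ with two-point feedback, and it leaves lower bounds open. We know of no faster published rate for this setting.

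The observations in [3] are exact, so gradients can be approximated by finite differences. This does not remove the main obstacle, which is that the primal-dual operator is not strongly monotone. Even with exact gradients, the geometric rates in [4–6] rely on full-rank constraint matrices, and [5] names local constraints as an open case. For nonlinear shared constraints, the recent gradient-based schemes of [7] have rates $O(t^{-2/3})$ and $O(1/t)$ under error bound conditions. Feasibility of every iterate is achieved in [8] for a class of benign games, using communication between the agents.

We treat the prices by cutting planes. Dual cutting planes were used for optimization with few constraints in [9,10], and [11] shows for saddle-point problems that inner work can be reused between dual queries. Those methods rest on a single objective, which a general game lacks. Our new ingredient is a price search in homogeneous coordinates that gradually relaxes its old cuts. It tracks a moving projection onto the unknown feasible set at an amortized cost independent of the accuracy (Lemma 3). Its error is controlled by the recent movement of the iterates, so the outer iteration can absorb it.

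The other tools are known. They are the center-of-gravity method of Levin and Newman (see [12]), accuracy certificates [13], the forward-reflected step [14], the relative-error analysis of [15], the transportation formula of [16], and the feasibility adjustment of [17].

The results are the following.

- For linear constraints, the played actions reach squared error $\epsilon$ in $O(\kappa D\log(1/\epsilon))$ rounds. No rank, error bound or interiority condition on the equilibrium is needed. For $n$ smooth convex constraints, $D$ becomes $D+n$ and $\kappa$ includes their curvature (Theorem 1, Corollary 1).
- For linear constraints, all plays are feasible if a strictly feasible start is known. Convergence persists when no Lagrange multiplier exists (Theorem 2).
- The order $\kappa D\log(1/\epsilon)$ is necessary for deterministic procedures in high dimension, even if the constraints are slack (Theorem 3). In this sense, unknown linear constraints cost only a constant factor.

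**Notations.** We write $[N]=\{1,\dots,N\}$, $[x,y]$ for a stacked vector and $\mathbf 1$ for a vector of ones. Superscripts index players and coordinates. Vector inequalities are componentwise. The norm $\|\cdot\|$ and the projection $\mathrm{Proj}$ are Euclidean.

## 2 Game Settings

Player $i\in[N]$ has an action set $A^i\subset\mathbb R^{d_i}$ and a cost $J^i:\mathbb R^D\to\mathbb R$, where $D=\sum_i d_i$. Let $A=A^1\times\dots\times A^N$ and $C=\{a: g(a)\le 0\}$ with $g:\mathbb R^D\to\mathbb R^n$. The *linear case* is $g(a)=Ka-l$. The pseudo-gradient is $M=[\nabla_{a^1}J^1,\dots,\nabla_{a^N}J^N]$.

**Definition 1.** A point $a^*\in A\cap C$ is a *v-GNE* if $\langle M(a^*),a-a^*\rangle\ge0$ for all $a\in A\cap C$.

**Assumption 1.** Each $J^i$ is continuously differentiable and convex in $a^i$. Each $A^i$ is compact and convex, and player $i$ knows a ball in $A^i$, with center $a^{\circ,i}$ and radius $h_i>0$. The set $A\cap C$ is nonempty.

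**Assumption 2.** On $A$, the map $M$ is $L$-Lipschitz and satisfies $\langle M(a)-M(b),a-b\rangle\ge\nu\|a-b\|^2$ with $\nu>0$.

**Assumption 3.** Each component of $g$ is convex and differentiable, with an $H$-Lipschitz gradient on $A$. In the linear case we take $H=0$.

Under these assumptions the v-GNE $a^*$ exists and is unique [18, Theorem 2.3.3].

**Assumption 4.** There is $\lambda^*\in\mathbb R^n_+$ such that
$$\langle M(a^*),a-a^*\rangle+\langle\lambda^*,g(a)\rangle\ge0\qquad\text{for all }a\in A. \tag{1}$$

By convexity, every Karush–Kuhn–Tucker multiplier satisfies (1). Thus Assumption 4 holds under Slater's condition, and in the linear case with polyhedral $A$. We fix $R\ge\operatorname{diam}A$ and put $\Lambda=\|\lambda^*\|_1$ and $G=\max_{a\in A}\|g(a)\|_\infty$.

**Remark 1.** In the linear case, the proof in [3] uses all of these hypotheses. Lipschitz continuity enters through its Remark 4, an interior point through its shrunk sets, and a multiplier through its Lemma 2. A multiplier can fail to exist when $A$ is curved. Take the unit disc, $g(a)=a^2+1$ with $a^2$ the second coordinate, and $M(a)=a-[1,0]$. Then $a^*=[0,-1]$. At $a=[\sin\phi,-\cos\phi]$ the left side of (1) is $-\sin\phi+(\lambda^*-1)(1-\cos\phi)$, which is negative for small $\phi>0$. Theorem 2 covers such games.

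## 3 Payoff-based Learning Algorithm

In round $t=1,2,\dots$ one joint action $a(t)\in A$ is played. As in [3], player $i$ then observes the exact values $J^i(a(t))$ and $g(a(t))$, and nothing else. The players agree in advance on the parameters and on an ordering of the $D$ coordinates. They exchange no messages during play.

### 3.1 Algorithm iterates

Rounds are grouped into stages $k=0,1,\dots$. The parameters are $\gamma>0$, $\varepsilon_0>0$, $\rho_0\in(0,1]$ and $\sigma_0\in(0,\rho_0/\sqrt D]$. We set
$$\varepsilon_k=4^{-k}\varepsilon_0,\qquad \rho_k=4^{-k}\rho_0,\qquad \sigma_k=4^{-k}\sigma_0 .$$

Stage $k$ starts from an iterate $\mu_k\in A$, with $\mu_0$ arbitrary. Its first $D+1$ rounds produce an estimate $m_k$ of $M(\mu_k)$. The players then form the target
$$y_0=\mu_0-\gamma m_0,\qquad y_k=\mu_k-\gamma(2m_k-m_{k-1})+y_{k-1}-\bar y_{k-1}\quad(k\ge1). \tag{2}$$

The remaining rounds of the stage are *price rounds*. We number these consecutively across all stages by $j$, and write $k_j$ for the stage of round $j$. Each one produces a point $x_j\in A$. The stage ends with a probability vector $(\theta_{k,j})_j$ on all price rounds played so far, and with the update
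$$\mu_{k+1}=\sum_j\theta_{k,j}\,x_j,\qquad \bar y_k=\sum_j\theta_{k,j}\,y_{k_j}. \tag{3}$$

The point $\mu_{k+1}$ will be an approximate projection of $\bar y_k$ onto $A\cap C$. The last two terms of (2) compensate for the difference between this delayed target and the current one.

### 3.2 Gradient estimations

The players first play $\hat\mu_k=(1-\rho_k)\mu_k+\rho_ka^\circ$. Then, for each coordinate $(i,s)$ in turn, they play $\hat\mu_k+\sigma_kh_ie^{i,s}$, where $e^{i,s}$ is the coordinate vector. Player $i$ computes
$$m_k^{i,s}=\frac{J^i(\hat\mu_k+\sigma_kh_ie^{i,s})-J^i(\hat\mu_k)}{\sigma_kh_i},\qquad
K_k^{i,s}=\frac{g(\hat\mu_k+\sigma_kh_ie^{i,s})-g(\hat\mu_k)}{\sigma_kh_i}. \tag{4}$$
Let $K_k\in\mathbb R^{n\times D}$ be the matrix with columns $K_k^{i,s}$.

### 3.3 Price rounds

Given a price $\lambda_j\in\mathbb R^n_+$ in stage $k$, the players compute
$$x_j=\mathrm{Proj}_A[y_k-K_k^\top\lambda_j]\qquad\text{and play}\qquad a=\hat\mu_k+\sigma_k(x_j-\hat\mu_k). \tag{5}$$
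From the observed constraint values, everyone obtains
$$\hat g_j=g(\hat\mu_k)+\frac{g(a)-g(\hat\mu_k)}{\sigma_k}-HR^2\rho_k\mathbf 1,\qquad
v_j=[-\langle\lambda_j,\hat g_j\rangle,\ \hat g_j]\in\mathbb R^{n+1}. \tag{6}$$
In the linear case $\hat g_j=g(x_j)$, although the players move only slightly toward $x_j$.

The stage stops after the first of its price rounds at which some probability vector $\theta$ satisfies
$$\sum_j\theta_jv_j\le\varepsilon_k\mathbf 1,\qquad \sum_{j:\,k_j<k}4^{k-k_j}\theta_j\le\frac1{256}. \tag{7}$$
The solution of least norm is used in (3).

It remains to choose the prices. In the linear case, let $\mathcal W$ be the product of $\mathbb R$ and the span of the first $D+1$ observed values of $g$. The corresponding plays are affinely independent, so this span contains every value of $g$. In the nonlinear case, let $\mathcal W=\mathbb R^{n+1}$. In both cases $\mathcal W$ contains $[1,0,\dots,0]$ and all $v_j$. Let $\Pi$ be the orthogonal projection onto $\mathcal W$ and $r=\dim\mathcal W$. Then $r\le n+1$, and in the linear case also $r\le D+2$.

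Stage $k$ maintains a polytope $Q$, initially equal to
$$P_k=\Big\{p\in\mathbb R_+^{n+1}:\ \varepsilon_k\langle\mathbf 1,p\rangle\le1,\ \ \langle v_j,p\rangle\ge-256\cdot4^{k-k_j}\ \text{ whenever }k_j<k\Big\}. \tag{8}$$
Let $p=[p^0,p']$, with $p^0\in\mathbb R$, be the point of $Q$ of least norm for which $\Pi p$ is the centroid of $\Pi Q$. The next price is $\lambda_j=p'/p^0$. By (6) we have $\langle v_j,p\rangle=0$, so $v_j$ defines a cut through the centroid.

> **Algorithm 1.** One-point payoff-based learning of the v-GNE
>
> **For** $k=0,1,\dots$
> 1. Play $\hat\mu_k$ and its $D$ coordinate perturbations, and compute (4).
> 2. Compute $y_k$ by (2) and set $Q=P_k$.
> 3. **Repeat:** obtain $\lambda_j$ from $Q$, play (5), compute (6), and replace $Q$ by $Q\cap\{p:\langle v_j,p\rangle\ge0\}$, **until** (7) has a solution.
> 4. Compute $\mu_{k+1}$ and $\bar y_k$ by (3).

The prices, weights and stopping times depend only on the parameters and the observed values of $g$. Hence all players compute the same ones. Formulas (2)–(5) split over the players, and each player stores only her own blocks.

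**Remark 2.** We count rounds of play and do not bound arithmetic cost. The algorithm stores its past price rounds, and exact centroids are expensive when $r$ is large.

### 3.4 Properties of the estimators and of the price search

In this subsection Assumptions 1–3 hold and $\gamma>0$ is arbitrary. The first lemma controls the finite differences.

**Lemma 1.** Every play of stage $k$ lies in $A$, within distance $2R\rho_k$ of $\mu_k$. Moreover, $\|m_k-M(\mu_k)\|\le2LR\rho_k$. Every price round $j$ of stage $k$ satisfies
$$\langle y_k-x_j,x_j-a^*\rangle\ge\langle\lambda_j,\hat g_j\rangle, \tag{9}$$
$$g(x_j)\le\hat g_j+\tfrac H2\big(\|x_j-\mu_k\|^2+3R^2\rho_k\big)\mathbf 1. \tag{10}$$

The second lemma bounds the effect of reusing old rounds. For a sequence of vectors $\xi=(\xi_k)$, put $\mathcal D_k(\xi)=\big(\sum_j\theta_{k,j}\|\xi_{k_j}-\xi_k\|^2\big)^{1/2}$.

**Lemma 2.** For $q\in[1,4/3]$ and $T\ge0$,
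$$\sum_{k=0}^Tq^k\,\mathcal D_k(\xi)^2\le\frac1{256}\sum_{k=0}^Tq^k\|\xi_{k+1}-\xi_k\|^2 .$$

Both lemmas are proved in Appendix A. The third shows that a stage needs $O(r)$ price rounds on average, although its tolerance shrinks geometrically. Put
$$B_k=\max\Big\{\varepsilon_0,\ G+2HR^2,\ \tfrac14\max_{s\le k}\|y_s-a^*\|^2\Big\}.$$

**Lemma 3.** All prices are well defined, and each stage $k$ has a finite number $c_k$ of price rounds. For every $T\ge0$,
$$\sum_{k=0}^Tc_k\le(16r+1)(T+1)+3r\ln(B_T/\varepsilon_0).$$

**Proof.** For a polytope $Z$, let $|Z|$ be the $r$-dimensional volume of $\Pi Z$. Suppose the stages before $k$ have ended, and consider a price round with $k_j\le k$. By (9),
$$-\langle\lambda_j,\hat g_j\rangle\ge\|x_j-a^*\|^2-\langle y_{k_j}-a^*,x_j-a^*\rangle\ge-\tfrac14\|y_{k_j}-a^*\|^2 .$$
By (10), $\hat g_j\ge-(G+2HR^2)\mathbf 1$. Hence $v_j\ge-B_k\mathbf 1$, and $\langle v_j,p\rangle\ge-1$ on the simplex
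$$\Sigma_k=\{p\ge0: B_k\langle\mathbf 1,p\rangle\le1\}.$$
In particular $\Sigma_k\subseteq P_k$, so $|P_k|>0$. Whenever $|Q|>0$, the centroid of $\Pi Q$ is interior to $\Pi Q$ in $\mathcal W$. Since $\Pi$ preserves the coordinate $p^0\ge0$, this gives $p^0>0$, and the next price is defined.

Suppose (7) has no solution after the first $\ell\ge1$ price rounds of stage $k$. Call these rounds *new* and those of earlier stages *old*. Linear programming duality gives
$$\max_{p\in P_k}\min_{j\text{ new}}\langle v_j,p\rangle
=\min\Big\{\alpha+256\sum_{j\text{ old}}4^{k-k_j}\theta_j:\ \alpha,\theta\ge0,\ \sum_{j\text{ new}}\theta_j=1,\ \sum_j\theta_jv_j\le\alpha\varepsilon_k\mathbf 1\Big\}.$$
If this value were at most $1$, dividing an optimal $\theta$ by $\sum_j\theta_j\ge1$ would solve (7). So some $\tilde p\in P_k$ has $\langle v_j,\tilde p\rangle>1$ for all new $j$. In particular, these $v_j$ are nonzero.

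Let $Q_\ell$ be the polytope after the $\ell$ cuts. Let $Z\subseteq P_k$ be any polytope on which $\langle v_j,\cdot\rangle\ge-256$ for all new $j$. Then
$$\tfrac{256}{257}\,\tilde p+\tfrac1{257}\,Z\subseteq Q_\ell .$$
Since $v_j\in\mathcal W$, each cut commutes with $\Pi$ and passes through the current centroid. Grünbaum's inequality (Appendix C) therefore gives
$$|Z|\le257^r|Q_\ell|\le257^r(1-1/\mathrm e)^\ell\,|P_k|. \tag{11}$$
Taking $Z=\Sigma_k$ shows that $|Q_\ell|>0$ and that $\ell$ is bounded. Thus the stage is well defined and ends.

Now take $Z=\frac14P_{k+1}$, which is admissible by (8), and $\ell=c_k-1$. We obtain
$$|P_{k+1}|\le1028^r(1-1/\mathrm e)^{c_k-1}|P_k| .$$
For $c_k=1$ this follows directly from $\frac14P_{k+1}\subseteq P_k$. Multiply over $k\le T$, and use $\Sigma_T\subseteq P_{T+1}$ and $|P_0|=(B_T/\varepsilon_0)^r|\Sigma_T|$. This yields
$$\ln\frac{\mathrm e}{\mathrm e-1}\,\sum_{k=0}^T(c_k-1)\le r(T+1)\ln1028+r\ln(B_T/\varepsilon_0).$$
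The claim follows from $\ln\frac{\mathrm e}{\mathrm e-1}>0.45$ and $\ln1028<7$. ∎

## 4 Convergence Rate of the Algorithm

We first prove the rate for a general step size. Subsection 4.1 optimizes it, and Subsection 4.2 gives further guarantees for linear constraints.

**Theorem 1.** Let Assumptions 1–4 hold and let $\gamma(L+\Lambda H)\le1/16$. Put
$$\Delta=\|\mu_0-a^*\|^2+3(1+\gamma\Lambda)\varepsilon_0+2R^2\rho_0,$$
$$B=\max\Big\{G+2HR^2,\ \big(\sqrt\Delta+\gamma\|M(a^*)\|+R\big)^2\Big\},\qquad t_0=3r\ln(B/\varepsilon_0).$$
Then, in every round $t$ of Algorithm 1,
$$\|a(t)-a^*\|^2\le9\Delta\,(1+\gamma\nu)^{-\frac{t-t_0}{D+16r+2}} .$$
The same bound holds for the iterate $\mu_k$ of the current stage.

**Proof.** We show that (3) is an approximate projection, derive an inequality for one stage, absorb its error terms, and finally convert stages into rounds. Let $q=1+\gamma\nu\le17/16$ and $z_k=y_k+\gamma m_k$. Define
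$$V_k=\|z_k-a^*\|^2,\quad u_k=\|z_k-\mu_{k+1}\|,\quad w_k=\|z_k-\mu_k\|,\quad b_k=\gamma\|m_{k+1}-m_k\|.$$
By (2) we have $z_0=\mu_0$ and
$$z_{k+1}-\mu_{k+1}=y_k-\bar y_k-\gamma(m_{k+1}-m_k),\qquad z_k-z_{k+1}=\gamma m_{k+1}+\bar y_k-\mu_{k+1}. \tag{12}$$

**Step 1. Approximate projection.** Write $\theta_j=\theta_{k,j}$, and put
$$X_k^2=\sum_j\theta_j\|x_j-\mu_{k+1}\|^2,\qquad Y_k=\mathcal D_k(y),\qquad F_k^2=\|\mu_{k+1}-\mu_k\|^2+\mathcal D_k(\mu)^2 .$$
Average (9) and use the leading coordinate of the first condition in (7). Since $\sum_j\theta_j(x_j-\mu_{k+1})=0$,
$$-\varepsilon_k\le\sum_j\theta_j\langle y_{k_j}-x_j,x_j-a^*\rangle
=\langle\bar y_k-\mu_{k+1},\mu_{k+1}-a^*\rangle+\sum_j\theta_j\langle y_{k_j}-y_k,x_j-\mu_{k+1}\rangle-X_k^2 .$$
The last sum is at most $(X_k^2+Y_k^2)/2$. Hence
$$2\langle\bar y_k-\mu_{k+1},\mu_{k+1}-a^*\rangle\ge X_k^2-Y_k^2-2\varepsilon_k. \tag{13}$$

Next, $\sum_j\theta_j\|x_j-\mu_{k_j}\|^2\le3(X_k^2+F_k^2)$. Condition (7) gives $\sum_j\theta_j\rho_{k_j}\le\frac{257}{256}\rho_k$ and $\sum_j\theta_j\hat g_j\le\varepsilon_k\mathbf 1$. By (1), convexity of $g$ and (10),
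$$\langle M(a^*),a^*-\mu_{k+1}\rangle\le\langle\lambda^*,g(\mu_{k+1})\rangle\le\Lambda\varepsilon_k+\Lambda H\Big(\tfrac32(X_k^2+F_k^2)+2R^2\rho_k\Big). \tag{14}$$

**Step 2. One stage.** Expanding squares gives
$$V_{k+1}=V_k+w_{k+1}^2-u_k^2-2\langle z_k-z_{k+1},\mu_{k+1}-a^*\rangle .$$
Lemma 1 and strong monotonicity give
$$\langle m_{k+1},\mu_{k+1}-a^*\rangle\ge\nu\|\mu_{k+1}-a^*\|^2-\langle M(a^*),a^*-\mu_{k+1}\rangle-\tfrac12LR^2\rho_k .$$
Combine these two relations with (12)–(14), with $2\|\mu_{k+1}-a^*\|^2\ge V_{k+1}-2w_{k+1}^2$, and with the bound on $\gamma$. The coefficient of $X_k^2$ is $3\gamma\Lambda H-1<0$, so this term can be dropped. We obtain
$$qV_{k+1}\le V_k-u_k^2+\tfrac98w_{k+1}^2+Y_k^2+\tfrac3{16}F_k^2+2(1+\gamma\Lambda)\varepsilon_k+\tfrac14R^2\rho_k. \tag{15}$$

**Step 3. Absorbing the errors.** Fix $T$ and consider the norm $[\![\xi_k]\!]=\big(\sum_{k=0}^Tq^k\|\xi_k\|^2\big)^{1/2}$. Put
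$$U=[\![u_k]\!],\qquad S=[\![Y_k]\!]+[\![b_k]\!],\qquad Z=[\![R\rho_k/6]\!].$$
By (12) and Jensen's inequality, $w_{k+1}\le Y_k+b_k$. Hence $[\![w_{k+1}]\!]\le S$. Since $w_0=0$, also $[\![w_k]\!]\le\sqrt q\,S\le2S$. The triangle inequality gives
$$\|\mu_{k+1}-\mu_k\|\le u_k+w_k,\qquad\|y_{k+1}-y_k\|\le u_k+w_{k+1}+b_k .$$
So both $[\![\mu_{k+1}-\mu_k]\!]$ and $[\![y_{k+1}-y_k]\!]$ are at most $U+2S$. By Lemma 1, $b_k\le\frac1{16}\|\mu_{k+1}-\mu_k\|+R\rho_k/6$. Together with Lemma 2, this yields
$$[\![Y_k]\!]\le\frac{U+2S}{16},\qquad[\![b_k]\!]\le\frac{U+2S}{16}+Z,\qquad\tfrac3{16}[\![F_k]\!]^2\le\tfrac15(U+2S)^2 .$$
Adding the first two inequalities gives $S\le U/6+4Z/3$. Consequently,
$$4S^2+\tfrac15(U+2S)^2\le\Big(\tfrac29+\tfrac{32}{45}\Big)U^2+\Big(\tfrac{128}9+\tfrac{128}{45}\Big)Z^2\le U^2+18Z^2. \tag{16}$$

Multiply (15) by $q^k$, sum over $k\le T$, and add the inequality $q^{T+1}w_{T+1}^2\le qS^2$. The terms in $w$, $Y$ and $F$ on the right are bounded by the left side of (16), because $\frac98+1+q\le4$. The terms $U^2$ cancel, and $18Z^2\le\frac12R^2\sum_{k\le T}q^k\rho_k$. Therefore
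$$q^{T+1}\big(V_{T+1}+w_{T+1}^2\big)\le V_0+\sum_{k=0}^Tq^k\big(2\varepsilon_k+2\gamma\Lambda\varepsilon_k+R^2\rho_k\big). \tag{17}$$
As $\sum_k(q/4)^k\le3/2$, the right side is at most $\Delta$. Thus $V_k\le\Delta q^{-k}$ and $\|\mu_k-a^*\|^2\le2\Delta q^{-k}$ for all $k\ge0$.

**Step 4. From stages to rounds.** If round $t$ belongs to stage $k$, Lemma 1 gives
$$\|a(t)-a^*\|^2\le4\Delta q^{-k}+8R^2\rho_k^2\le8\Delta q^{-k}. \tag{18}$$
For all $k$ we have $\|y_k-a^*\|\le\sqrt\Delta+\gamma\|M(a^*)\|+3\gamma LR$. Since $\varepsilon_0\le\Delta$, it follows that $B_k\le B$. Each stage has $D+1$ rounds besides its price rounds, so Lemma 3 gives
$$t\le(D+16r+2)(k+1)+t_0 .$$
Substituting this into (18) and using $8q\le9$ completes the proof. ∎

### 4.1 Optimized convergence rate

Let $\kappa=(L+\Lambda H)/\nu$. The largest admissible step size gives $\ln(1+\gamma\nu)\ge1/(17\kappa)$. The bounds on $r$ then yield the following.

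**Corollary 1.** Let Assumptions 1–4 hold, let $\gamma=1/(16(L+\Lambda H))$, and let $t\ge t_0$. In the linear case $\kappa=L/\nu$, and
$$\|a(t)-a^*\|^2\le9\Delta\exp\Big(-\frac{t-t_0}{289\,\kappa\,(D+2)}\Big).$$
For nonlinear constraints the same bound holds with denominator $17\kappa(D+16n+18)$.

**Remark 3.** To reach squared error $\epsilon$, the bounds of [3] require about $\epsilon^{-4}$ one-point or $\epsilon^{-2}$ two-point iterations. Corollary 1 requires $t_0+O(\kappa D\log(\Delta/\epsilon))$ single plays. The multiplier, the size of the constraint values and the diameter of $A$ appear only inside logarithms. In the linear case, the only constant of the game needed for tuning is an upper bound on $L$. The nonlinear case also needs bounds on $H$, $R$ and $\Lambda$.

### 4.2 The case of linear constraints

For linear constraints we can also keep every play feasible, dispense with the multiplier, or dispense with the knowledge of $L$.

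**Theorem 2.** Let $g$ be linear and let Assumptions 1 and 2 hold.

1. Suppose $g(a^\circ)\le-\zeta\mathbf 1$ with $\zeta>0$. Choose $\mu_0=a^\circ$, $\gamma=1/(16L)$ and $4\varepsilon_0+2G\sigma_0\le\zeta\rho_0$. Then Corollary 1 applies, and $a(t)\in A\cap C$ for every $t$.
2. Let $\gamma\le1/(16L)$. Then $a(t)\to a^*$ even if Assumption 4 fails. If $A$ is semialgebraic, the convergence is geometric, with an exponent that may depend on the game.
3. Let Assumption 4 hold. In epochs $\ell=1,2,\dots$, run Algorithm 1 afresh for $2^\ell$ stages from the last iterate, with $\gamma=1/\ell$ and $\varepsilon_0=\rho_0=\sqrt D\sigma_0=4^{-2^\ell}$. Then $\|a(t)-a^*\|^2=O(\exp(-ct/\ln t))$ for some $c>0$ depending on the game.

**Proof.** Since $\hat g_j=g(x_j)$, relations (3) and (7) give
$$g(\mu_{k+1})\le\varepsilon_k\mathbf 1. \tag{19}$$

1) Slater's condition gives Assumption 4. By (19) and $\mu_0=a^\circ$, we have $g(\mu_k)\le4\varepsilon_k\mathbf 1$ for all $k$. Hence $g(\hat\mu_k)\le(4\varepsilon_k-\zeta\rho_k)\mathbf 1$. Every play of stage $k$ has the form $\hat\mu_k+\sigma_k(a'-a'')$ with $a',a''\in A$. Therefore
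$$g(a(t))\le4^{-k}(4\varepsilon_0-\zeta\rho_0+2G\sigma_0)\mathbf 1\le0 .$$

2) For $s\ge0$ let
$$\omega(s)=\max\{\langle M(a^*),a^*-a\rangle:\ a\in A,\ g(a)\le s\mathbf 1\}.$$
This function is nonnegative and concave. By Definition 1 and compactness, $\omega(s)\to\omega(0)=0$ as $s\to0$. Assumption 4 was used only in (14), whose left side is at most $\omega(\varepsilon_k)$ by (19). So (17) holds with $\omega(\varepsilon_k)$ in place of $\Lambda\varepsilon_k$. Dividing by $q^{T+1}$ shows that $V_k+w_k^2\to0$. Hence $a(t)\to a^*$ and $B_k$ is bounded, so that $t=O(k+1)$ by Lemma 3.

If $A$ is semialgebraic, then so is $\omega$, by the Tarski–Seidenberg theorem. Then $\omega(s)=O(s^\alpha)$ for some $\alpha>0$ (Appendix C), and the modified bound (17) gives geometric decay.

3) Lemma 3 holds for every step size, so all epochs are finite. For $\ell\ge16L$, Theorem 1 applies with $\Delta$ and $B$ bounded uniformly in $\ell$. Such an epoch lasts $\Theta(2^\ell)$ rounds and ends at squared distance $O((1+\nu/\ell)^{-2^\ell})$ from $a^*$. The constant $\Delta$ of the next epoch obeys the same bound. By (18), so do the squared errors of all its plays. These plays occur at times $t=\Theta(2^\ell)$, which proves the claim. ∎

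## 5 Optimality of the Rate

As a benchmark for Corollary 1, we use games whose constraint is slack. Let $\mathcal G(\kappa,d)$ be the class of two-player games satisfying Assumptions 1 and 2 with $L=2$ and $\nu=2/\kappa$, in which:

- both local sets are the unit ball of $\mathbb R^d$, so that $D=2d$;
- the shared constraint is $a^{1,1}+a^{2,1}\le1$;
- $M(a^*)=0$.

With $\varepsilon_0=\rho_0=1$, the quantities $\Delta$ and $t_0$ are bounded on this class by absolute constants.

**Theorem 3.** Let $\kappa\ge80$ and $t\ge1$. Consider any procedure that plays one point of $A$ per round, even a centralized one that observes both costs.

1. If it is deterministic and $d\ge\kappa^7$, then some game in $\mathcal G(\kappa,d)$ has
$$\|a(t)-a^*\|^2\ge\kappa^{-6}\exp\Big(-\frac{4000\,t}{\kappa D}\Big).$$
2. If it is randomized and $d\ge1$, then some game in $\mathcal G(\kappa,d)$ has $\mathrm E\|a(t)-a^*\|^2\ge\kappa^{-6t}$.

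The proof is in Appendix B. It combines a resisting oracle [12] with a chain of hidden directions and flat regions, as in [19]. Exact-value lower bounds for convex minimization and saddle-point problems appear in [20–22]. A two-point iteration amounts to two rounds, so two-point feedback changes only the constants.

## 6 Conclusion

In the exact-feedback model of [3], the v-GNE can be learned geometrically from one evaluation per round. For linear constraints the exponent is of order $1/(\kappa D)$, whatever the constraint matrix and the local sets, and a strictly feasible start allows all plays to be feasible. This exponent is optimal for deterministic procedures in high dimension, and no randomized procedure is faster than geometric in the worst case. We have not determined the best exponent for randomized procedures or in low dimension. Feasible play under nonlinear constraints and noisy observations are also not covered.

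## A Proof of Lemmas 1 and 2

*Lemma 1.* A coordinate play equals $(1-\rho_k)\mu_k+\rho_k\big(a^\circ+\frac{\sigma_k}{\rho_k}h_ie^{i,s}\big)$, which lies in $A$. A price play is a convex combination of $\hat\mu_k$ and $x_j$. Each play is within $\sigma_kR\le\rho_kR$ of $\hat\mu_k$, and $\|\hat\mu_k-\mu_k\|\le\rho_kR$. This proves the first claim.

The quotient $m_k^{i,s}$ is the mean of $M^{i,s}$ over a segment in $A$ of length $\sigma_kh_i\le\sigma_kR$ starting at $\hat\mu_k$. Hence
$$\|m_k-M(\hat\mu_k)\|\le\sqrt D\,L\sigma_kR/2\le LR\rho_k/2,$$
and the bound on $m_k$ follows. In the same way, each row of $K_k$ is within $\eta/2$ of the corresponding row of the Jacobian $\nabla g(\hat\mu_k)$, where $\eta=HR^2\rho_k$.

Let $\tilde g(x)=g(\hat\mu_k)+\nabla g(\hat\mu_k)(x-\hat\mu_k)$. For $x\in A$, Assumption 3 gives
$$\tilde g(x)\le g(x)\le\tilde g(x)+\tfrac H2\|x-\hat\mu_k\|^2\mathbf 1. \tag{20}$$
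Applying (20) at the point played in (5), we obtain
$$\tilde g(x_j)-\eta\mathbf 1\le\hat g_j\le\tilde g(x_j)-\tfrac\eta2\mathbf 1. \tag{21}$$
Since $\tilde g(a^*)\le g(a^*)\le0$,
$$K_k(x_j-a^*)\ge\tilde g(x_j)-\tilde g(a^*)-\tfrac\eta2\mathbf 1\ge\hat g_j .$$
The projection in (5) satisfies $\langle y_k-K_k^\top\lambda_j-x_j,x_j-a^*\rangle\ge0$. As $\lambda_j\ge0$, this proves (9). Inequality (10) follows from (20), (21) and the convexity bound $\|x_j-\hat\mu_k\|^2\le\|x_j-\mu_k\|^2+\rho_kR^2$. ∎

*Lemma 2.* For $1\le s\le k$, the Cauchy–Schwarz inequality and $s\le2^{s-1}$ give
$$\|\xi_k-\xi_{k-s}\|^2\le s\sum_{i=k-s}^{k-1}\|\xi_{i+1}-\xi_i\|^2\le\frac{4^s}2\sum_{i<k}2^{-(k-i)}\|\xi_{i+1}-\xi_i\|^2 .$$
By the second condition in (7),
$$\mathcal D_k(\xi)^2\le\frac1{512}\sum_{i<k}2^{-(k-i)}\|\xi_{i+1}-\xi_i\|^2 .$$
Multiply by $q^k$, sum over $k\le T$, and use $\sum_{s\ge1}(q/2)^s\le2$. ∎

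## B Proof of Theorem 3

**The games.** Put $\alpha=8/\kappa\le1/10$ and write $a=[x,y]$. For a continuously differentiable, $(1-\alpha/2)$-Lipschitz map $F:\mathbb R^d\to\mathbb R^d$, let
$$J^1=\tfrac12\|x\|^2-\langle x,F(y)\rangle,\qquad J^2=\tfrac12\|y\|^2-\langle y,x\rangle .$$
Then $M=[x-F(y),\,y-x]$ is the identity minus a nonexpansive map, so it is $2$-Lipschitz. It is strongly monotone with modulus $\alpha/4=2/\kappa$, because
$$s_1^2+s_2^2-(2-\alpha/2)s_1s_2\ge\tfrac\alpha4(s_1^2+s_2^2).$$
If $F(c)=c$ and $\|c\|<1/2$, then $a^*=[c,c]$ and the game belongs to $\mathcal G(\kappa,d)$. Only $J^1$ depends on $F$.

**One block.** Set
$$p=\Big\lceil\frac{\ln(1/\alpha)}{5\alpha}\Big\rceil,\qquad\beta_k=\frac{\alpha^{3/2}}6(1-2\alpha)^{k-1}\quad(k\in[p]),\qquad\delta=\frac{\alpha^3}{12}.$$
Then $\|\beta\|\le\alpha/6$. From $1-2\alpha\ge\mathrm e^{-5\alpha/2}$ we get $\beta_p\ge\alpha^2/6$, and hence $\beta_k<(1-\alpha)(\beta_{k-1}-2\delta)$ for $2\le k\le p$. So there are $(1-\alpha)$-Lipschitz $C^1$ functions $\psi_k:\mathbb R\to[0,\beta_k]$ that vanish on $(-\infty,\delta]$ and equal $\beta_k$ on $[\beta_{k-1}-\delta,\infty)$.

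Let $\chi:\mathbb R^d\to[0,1]$ be a $3$-Lipschitz $C^1$ function, equal to $1$ for $\|y\|\le1/2$ and to $0$ for $\|y\|\ge1$. For orthonormal vectors $e_1,\dots,e_p$, define
$$f(y)=\chi(y)\Big(\beta_1e_1+\sum_{k=2}^p\psi_k(\langle e_{k-1},y\rangle)\,e_k\Big). \tag{22}$$
Its Lipschitz constant is at most $1-\alpha+3\|\beta\|\le1-\alpha/2$. It is identically $c'=\sum_k\beta_ke_k$ on the closed ball $\mathcal B(c',\delta)$, and $\|c'\|+\delta<1/2$.

**Nesting.** Suppose $F\equiv c$ on $\mathcal B(c,s)$. *Inserting a block* means adding $sf((y-c)/s)$ to $F(y)$. This changes $F$ only inside the ball, where its Jacobian was zero, so smoothness and the Lipschitz bound are preserved. The new map is identically $c+sc'$ on the new ball $\mathcal B(c+sc',\delta s)$. We start from $F=0$, $c=0$, $s=1$. After $\ell$ insertions, the fixed point is the center of a ball of radius $\delta^\ell$ and has norm below $1/2$.

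**Part 1.** We choose the blocks while answering the procedure, keeping all $y$-plays of completed blocks outside the current ball. A block consists of $p$ phases of $\lfloor d/4\rfloor$ rounds each. During phase $k$ we answer using only the first $k-1$ terms of (22). At its end we choose a unit vector $e_k$ such that:

- $e_k$ is orthogonal to $e_1,\dots,e_{k-1}$ and to the $x$-plays of phase $k$;
- $\langle e_k,\tilde y\rangle\le\delta$ for every rescaled play $\tilde y=(y-c)/s$ made so far in this block with $\|\tilde y\|\le1$.

Such a vector exists. Since $p\le\kappa^2\le d/4$, the first condition leaves a subspace of dimension at least $d/2$. By the cap bound in Appendix C, a uniform unit vector in it violates the second condition with probability at most
$$pd\,\mathrm e^{-d\delta^2/4}\le d^2\,\mathrm e^{-400d^{1/7}}<1 .$$
Here we used $\delta^2\ge1800\kappa^{-6}$ and $d\ge\kappa^7$.

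The answers agree with the completed block. At a play of phase $k$, the $k$th term of (22) is orthogonal to $x$. Every later term vanishes, either by the second condition or because $\chi(\tilde y)=0$.

All $y$-plays of the block lie outside the new ball, since either $\|\tilde y\|>1$ or $\langle e_p,\tilde y\rangle\le\delta<\beta_p-\delta$. Later insertions therefore leave their answers unchanged.

After $\ell=\lceil t/(p\lfloor d/4\rfloor)\rceil$ blocks we have a fixed game with $\|a(t)-a^*\|\ge\delta^\ell$. The stated bound follows from $\ln(1/\delta)\le5\ln(1/\alpha)\le200p/\kappa$, $\lfloor d/4\rfloor\ge D/10$ and $\delta^2\ge\kappa^{-6}$.

**Part 2.** Insert $t$ one-term blocks $f=\pm\chi\beta_1e_1$, with a fixed unit vector $e_1$ and independent uniform signs. Let $\mathcal B_\ell$ be the ball after $\ell$ insertions. Given the earlier signs, its two possible positions are disjoint, because $\beta_1>\delta$. Outside $\mathcal B_\ell$, the map $F$ depends only on the first $\ell$ signs.

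Let $E_\ell$ be the event that $y(s)\notin\mathcal B_s$ for all $s\le\ell$. By induction, the event $E_{\ell-1}$, and the play $y(\ell)$ on that event, are determined by the procedure's random seed and the first $\ell-1$ signs. Hence $\Pr(E_\ell\mid E_{\ell-1})\ge1/2$. It follows that
$$\mathrm E\|a(t)-a^*\|^2\ge(\delta^2/2)^t\ge\kappa^{-6t}$$
on average over the signs, and therefore for some choice of them. ∎

## C Quoted Results

**Grünbaum's inequality [23].** A closed halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume.

**Spherical caps [24, Lemma 2.2].** If $e$ is uniform on the unit sphere of $\mathbb R^m$, $\|y\|\le1$ and $0<\delta<1$, then $\Pr(\langle e,y\rangle>\delta)\le\mathrm e^{-m\delta^2/2}$.

**Łojasiewicz's inequality in one variable [25, Section 2.6].** If $\omega:[0,1]\to\mathbb R$ is continuous and semialgebraic with $\omega(0)=0$, then $|\omega(s)|\le cs^\alpha$ on $[0,1]$ for some $c,\alpha>0$.
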